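# CLARKE'S TANGENT CONES, OSGOOD'S CONDITION AND THE DIMENSION OF CLOSED SETS IN $\mathbf R^n$

Claude

*Autonomous unpublished manuscript*

*Key words:* Tangent cones, flow-invariant sets, Osgood's condition, topological dimension, approximating cones, Lipschitzian multifunctions.

## 1. INTRODUCTION

CONSIDER a closed set $C\subset\mathbf R^n$ and a point $z\in C$. Clarke's *tangent cone* $T_C(z)$ is the set of vectors $v$ such that $\operatorname{dist}(z'+tv,C)/t\to0$ as $t\downarrow0$ and $z'\to z$ in $C$. It is closed and convex, and its polar is the *normal cone* $N_C(z)$ [1, 2]. Rockafellar [2, Theorem 3] proved that $T_C(z)$ has interior exactly when $C$ is near $z$, in suitable linear coordinates, the epigraph of a Lipschitzian function. His theorem says nothing about cones without interior, which arise as soon as a constraint is an equation.

Take the most favorable such case: $T_C(z)$ is a $k$-dimensional subspace at every point of $C$ and varies continuously. By Nagumo's theorem [3], one can then travel inside $C$ from every point in every tangent direction. One would expect $C$ to be made of $k$-dimensional surfaces. We determine exactly how much continuity is needed for this.

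A *modulus* is a continuous, nondecreasing, concave function $\omega$ on $[0,\infty)$ that vanishes only at $0$. A field of cones is *$\omega$-continuous* if their intersections with the unit ball at $z$ and $z'$ are within Hausdorff distance $\mathrm{const}\cdot\omega(|z-z'|)$. *Osgood's condition* [4] is

$$\int_0^1\frac{ds}{\omega(s)}=\infty. \tag{1.1}$$

It holds for $s$ and for $s\log(1/s)$. It fails for $s\log^2(1/s)$ and for every Hölder modulus $s^\alpha$, $0<\alpha<1$.

Under (1.1), a closed set with an $\omega$-continuous field of tangent $k$-planes is locally a product with $\mathbf R^k$ (Theorem 1). Tangent hyperplanes force hypersurfaces without any continuity (Theorem 2). These two facts follow from standard arguments.

Our main result is the converse (Theorem 3). *If (1.1) fails and $2\le k\le n-2$, there is a compact set of topological dimension one whose tangent cone at every point is a $k$-plane, depending $\omega$-continuously on the point.* Thus the loss of (1.1) can destroy every surface in the set, and Hölder continuity of all orders below one does not prevent this. For $n\ge3$ the same threshold governs continuous fields of half-hyperplanes, the modulus being imposed on the hyperplanes they span (Theorem 4).

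The use of flows to study closed sets goes back to Nagumo [3] and Bony [5]. Bressan [6], answering a question of Sussmann, showed by an example in $\mathbf R^4$ that Clarke's cone at a point need not have the intersection property of a Boltyanskii approximating cone. Motta, Palladino and Rampazzo [7] ask when Clarke's cone is an approximating cone, and they give sufficient conditions such as prox-regularity. Corollary 2 gives the sharp answer, for Boltyanskii cones and plane fields with $2\le k\le n-2$, in terms of a modulus.

Open maps that raise dimension are classical [8, 9], but those constructions are purely topological. The idea of branching repeatedly at ever smaller scales appears in Wermer's hull without analytic discs [10] and in Schioppa's purely 2-unrectifiable currents in $\mathbf R^{k+2}$ [11]. Neither work concerns one-dimensional sets or the modulus of a tangent field. Hölder fields with many families of integral curves were built by Bonatti and Franks [12]. Bounding dimension by families of disjoint small sets is a familiar device [13, 14].

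Balls are closed, and "dimension" without qualification is topological. We use the fact that limits of proximal normals at points tending to $z$ belong to $N_C(z)$ [1, 15]. Recall that the gradient of a $C^2$ function at a local maximum over $C$ is a proximal normal.

## 2. TANGENT PLANES THAT FORCE SURFACES

THEOREM 1. Suppose that (1.1) holds, and that for $z\in C$ near $z_0\in C$ the cone $T_C(z)$ contains a $k$-dimensional subspace $E(z)$ depending $\omega$-continuously on $z$. Then a homeomorphism of $\mathbf R^n$ identifies $C$ near $z_0$ with $\mathbf R^k\times Z$, for a closed set $Z\subset\mathbf R^{n-k}$.

*Proof.* Take $z_0=0$ and $E(0)=\mathbf R^k\times\{0\}$. Near $0$, $E(z)$ has a basis $X_i(z)=(e_i,a_i(z))$ with $a_i$ $\omega$-continuous. By McShane's formula, extend the $a_i$ to bounded $\omega$-continuous functions on $\mathbf R^n$. Osgood's uniqueness theorem gives each $X_i$ a continuous flow $\Phi_i^t$.

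Nagumo's theorem states that a continuous vector field tangent to a locally closed set has a local forward solution in that set from each of its points. Apply it to $\pm X_i$ and use uniqueness. It follows that the flows preserve $C$ near $0$ in both directions of time. Put

$$\Psi(s,y)=\Phi_k^{s_k}\circ\cdots\circ\Phi_1^{s_1}(0,y). \tag{2.1}$$

The first $k$ coordinates of $\Psi(s,y)$ are $s$, so reversing the flows gives a continuous inverse. For small $(s,y)$ one has $\Psi(s,y)\in C$ if and only if $(0,y)\in C$.

THEOREM 2. If $T_C(z_0)$ contains a hyperplane, then every neighborhood of $z_0$ contains a Lipschitzian hypersurface lying in $C$.

*Proof.* We may assume that $z_0$ is a boundary point and that the hyperplane is $\mathbf R^{n-1}\times\{0\}$. Then $N_C(z_0)$ lies in the last axis. Hence all nonzero proximal normals $(\xi,\zeta)$ at points near $z_0$ satisfy

$$|\xi|<|\zeta|. \tag{2.2}$$

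There are points $z=(p,y)$ arbitrarily near $z_0$ that have such a normal, say with $\zeta>0$. By (2.2) and the proximal inequality, $z$ is the unique maximizer of $y'-|p'-p|$ over $C\cap U$, for a small ball $U$ about $z$. The function

$$\phi(u)=\max\{y'-|p'-u| : (p',y')\in C\cap U\}$$

is Lipschitzian, and for $u$ near $p$ its maximizers lie in $\operatorname{int}U$. A maximizer with $p'\ne u$ would have the proximal normal $((u-p')/|u-p'|,1)$, contrary to (2.2). Therefore $(u,\phi(u))\in C$ for all $u$ near $p$.

## 3. CURVES WITH TANGENT PLANES

A *half-hyperplane* is a closed half-space of an $(n-1)$-dimensional subspace, bounded by a subspace of dimension $n-2$.

THEOREM 3. Suppose that (1.1) fails and $2\le k\le n-2$. There is a compact set $C\subset\mathbf R^n$, of topological dimension $1$ and Hausdorff dimension $k$, such that $T_C(z)$ is a $k$-dimensional subspace for every $z\in C$ and depends $\omega$-continuously on $z$.

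THEOREM 4. Suppose that (1.1) fails and $n\ge3$. There is a compact set $C\subset\mathbf R^n$, of topological dimension $1$ and Hausdorff dimension $n-1$, such that $T_C(z)$ is a half-hyperplane for every $z\in C$. This cone depends continuously on $z$, and its linear span depends $\omega$-continuously on $z$.

The two theorems will be proved together in Sections 4–6. We first draw some consequences.

COROLLARY 1. Let $2\le k\le n-2$. The following properties of a modulus $\omega$ are equivalent.

(a) Osgood's condition holds.

(b) Every nonempty closed set in $\mathbf R^n$ whose tangent cones form an $\omega$-continuous field of $k$-planes is locally a topological product with $\mathbf R^k$.

(c) Every such set has dimension at least $2$.

*Proof.* Theorem 1 gives (a) $\Rightarrow$ (b), which implies (c). Theorem 3 gives (c) $\Rightarrow$ (a).

*Remark.* The hypothesis on $\omega$ in Theorem 4 is also necessary. Suppose that $T_C$ is a continuous field of half-hyperplanes with $\omega$-continuous spans, and that (1.1) holds. In the proof of Theorem 1, take $E(z)$ to be the span, and choose linear coordinates in which the vectors $(e_i,0)$ lie in the relative interior of $T_C(z_0)$. Then $X_i(z)\in T_C(z)$ near $z_0$. Restricted to $y=0$ and small $s_i\ge0$, the map (2.1) embeds an $(n-1)$-cube in $C$.

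Call a convex cone $Q$ a *Boltyanskii approximating cone* to $C$ at $z$ if there is a continuous map $\Phi$, from the part of $Q$ near $0$ into $C$, with $\Phi(v)=z+v+o(|v|)$.

COROLLARY 2. In Theorem 1, $E(z_0)$ is a Boltyanskii approximating cone at $z_0$. The sets in Theorems 3 and 4 have no such cone of dimension $\ge2$ at any point.

*Proof.* For the first assertion use $\Psi(\cdot,0)$, noting that $a_i(0)=0$.

For the second, suppose that $Q$ contains a disc $D$, of center $v_0$ and radius $r$, in a two-dimensional subspace. Let $\pi$ be the orthogonal projection onto that subspace. For small $t$, the map $v\mapsto\pi(\Phi(v)-z)$ moves points of $tD$ by less than $tr/2$.

A continuous map from a space of dimension one to the plane can be uniformly approximated by maps omitting a given value [13, Theorem VI.1]. Apply this to $\pi(\cdot-z)$ on $C$. We obtain a continuous map of $tD$ that moves points by less than $tr$ and omits $tv_0$. This contradicts Brouwer's theorem.

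## 4. MAKING GRAPHS MERGE

From now on (1.1) fails, so that $I(s)=\int_0^s dr/\omega(r)$ is finite. By concavity $s/\omega(s)$ is nondecreasing. Since $\omega$ is nondecreasing,

$$\frac{s}{\omega(s)}\le I(s)\to0\quad(s\downarrow0),\qquad \sum_{j\ge1}\frac{2^{-j}s}{\omega(2^{-j}s)}\le2I(s). \tag{4.1}$$

Let $M=\mathbf R^m/\mathbf Z^m$, with distance written $|p-p'|$. For a function $\phi$ on $M$ put

$$\|\phi\|_\omega=\sup|\phi|+\sup_{p\ne p'}\frac{|\phi(p)-\phi(p')|}{\omega(|p-p'|)}.$$

The sets we seek will be limits of finite unions of pieces of graphs over $M$. Graphs that are close must have close slopes. At the finest scale $\mu$ we need a Lipschitz bound on these slopes, and we must be free to choose $\mu$ after that bound is known. This leads to the following definition.

A *system* consists of a sequence of positive parameters $\mu$ tending to $0$ and, for each of them, a nonempty family $\mathcal F_\mu$ of smooth real functions on $M$. We require a constant $L\ge1$, independent of $\mu$, such that $\mathcal F_\mu$ has at most $L$ members, each of $C^2$ norm at most $L$, and

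$$|\nabla f-\nabla g|\le L\mu\quad\text{wherever }|f-g|\le\mu\qquad(f,g\in\mathcal F_\mu). \tag{4.2}$$

The system has *size at most $K$* if, for all $\mu$ and $f,g\in\mathcal F_\mu$,

$$\|\nabla f\|_\omega\le K,\qquad|\nabla f-\nabla g|\le K\omega(\max\{|f-g|,\mu\}). \tag{4.3}$$

In the iteration $L$ will grow without control, while the size stays small. The next lemma turns arbitrary crossings of slightly perturbed graphs into mergers. It is here that the failure of (1.1) is used.

LEMMA 1. Let a system of size at most $K$ be given. Fix $0<\sigma\le\varepsilon\le1/10$, numbers $N$ and $L_1$, and $K'>K/(1-4\varepsilon)$. Suppose that for each small $\mu$ we have at most $N$ smooth functions

$$u_i=f_i+\mu h_i,\qquad f_i\in\mathcal F_\mu,\quad|h_i|\le\varepsilon,\quad|\nabla h_i|\le L_1,\quad|D^2u_i|\le L_1. \tag{4.4}$$

Then for each sufficiently small $\mu$ there is a system $(\mathcal F'_{\mu'})$ of size at most $K'$, in which every $\mathcal F'_{\mu'}$ consists of functions $\tilde u_i$ satisfying

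$$|\tilde u_i-u_i|\le\sigma\mu,\qquad u_i(p)=u_l(p)\ \Rightarrow\ \tilde u_i(p)=\tilde u_l(p). \tag{4.5}$$

*Proof.* By repetition we may assume there are exactly $N$ functions. Put $\nu=\sigma\mu/(7N)$. The symbols $O$ and $o$ refer to $\mu\to0$ and are uniform in the integer $J$ introduced below. By (4.2) and (4.4),

$$|\nabla u_i-\nabla u_l|=O(\mu)\quad\text{wherever }|u_i-u_l|\le12\nu. \tag{4.6}$$

*Sorting.* Let $w_r(v)$ be the $r$th smallest coordinate of $v\in\mathbf R^N$. Convolve it with a standard mollifier supported in $[-\nu,\nu]^N$, obtaining $\hat w_r$. Then

$$|\hat w_r-w_r|\le\nu,\qquad\hat w_1\le\dots\le\hat w_N.$$

The first partial derivatives of $\hat w_r$ are nonnegative with sum $1$, and the second partials are $O(1/\nu)$. All partials involving an index $l$ with $|v_l-w_r(v)|>2\nu$ vanish.

Put $W_r(p)=\hat w_r(u_1(p),\dots,u_N(p))$. Say that $u_i$ has *rank* $r$ at $p$ if $u_i(p)=w_r(u(p))$. In that case $\nabla W_r(p)$ is a convex combination of gradients $\nabla u_l(p)$ with $|u_l-u_i|\le2\nu$ at $p$. The rows and columns of the Hessian of $\hat w_r$ sum to zero, so

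$$D^2W_r=\sum_l\partial_l\hat w_r\,D^2u_l+\sum_{l,l'}\partial_l\partial_{l'}\hat w_r\,(\nabla u_l-\nabla u_i)\otimes(\nabla u_{l'}-\nabla u_i).$$

Thus at such a point

$$|W_r-u_i|\le\nu,\qquad|\nabla W_r-\nabla u_i|=O(\mu),\qquad|D^2W_r|=O(1). \tag{4.7}$$

The gaps $G_r=W_{r+1}-W_r$ are nonnegative, and (4.6) gives

$$|\nabla G_r|=O(\mu)\quad\text{wherever }G_r\le6\nu. \tag{4.8}$$

*Closing the gaps.* For $j\ge0$ put

$$s_j=2^{-j}\nu,\qquad t_j=\frac{2^{-j/2}}5+\frac{s_j}{4I(\nu)\omega(s_j)}.$$

By (4.1), $\sum_{j\ge1}t_j<1$. Fix an integer $J\ge1$ and let $\mu'=s_J/2$. These will be the parameters of the new system.

Define a smooth nondecreasing function $\theta$ as follows.

- It vanishes up to $3\nu$ and rises from $0$ to $s_J$ on $[3\nu,4\nu]$.
- For $j=J,J-1,\dots,1$ in succession, it rises from $s_j$ to $s_{j-1}$ on an interval of length $\nu t_j$.
- It then stays equal to $\nu$ up to $5\nu$, joins the identity on $[5\nu,6\nu]$, and equals the identity thereafter.

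Each rise before $5\nu$ is a rescaled copy of one fixed smooth step, flat at its ends. The last transition is also a rescaled copy of a fixed function. Since $t_j\ge2^{-j/2}/5$, one has $\theta'=O(1)$ and $\theta''=O(1/\nu)$.

By (4.8), on the first rise

$$|\nabla\theta(G_r)|=O(\mu')\quad\text{wherever }\theta(G_r)<s_J. \tag{4.9}$$

On the rise from $s_j$ to $s_{j-1}$ this gradient is $O(s_j/t_j)=O(I(\nu))\,\omega(s_j)$. Together with (4.9) and (4.1), this gives

$$|\nabla\theta(G_r)|\le o(1)\,\omega(\max\{\theta(G_r),\mu'\})\quad\text{wherever }\theta(G_r)<\nu. \tag{4.10}$$

Now set

$$\tilde W_r=W_1+\sum_{l<r}\theta(G_l)=W_r-\sum_{l<r}\bigl(G_l-\theta(G_l)\bigr).$$

Define $\tilde u_i(p)=\tilde W_r(p)$, where $r$ is any rank of $u_i$ at $p$. If several ranks are tied at $p$, the gaps between them are at most $2\nu$ there. The corresponding functions $\tilde W_r$ therefore agree near $p$. At nearby points the rank of $u_i$ remains in this tied block. Hence $\tilde u_i$ is well defined and smooth, and the implication in (4.5) holds.

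*Estimates.* Each term $G_l-\theta(G_l)$ has absolute value at most $6\nu$ and vanishes where $G_l\ge6\nu$. By (4.7) and (4.8), its gradient is $O(\mu)$ and its Hessian is $O(1)$. Consequently $|\tilde u_i-u_i|\le7N\nu=\sigma\mu$, and

$$|\tilde u_i-f_i|\le2\varepsilon\mu,\qquad|\nabla\tilde u_i-\nabla f_i|=O(\mu),\qquad|D^2\tilde u_i|=O(1). \tag{4.11}$$

Since $\min\{s,\mu\}\le\omega(s)\mu/\omega(\mu)$ for all $s$, it follows that $\|\nabla\tilde u_i\|_\omega\le K+o(1)$.

It remains to compare two functions at a point. Let $\Delta=|\tilde u_i-\tilde u_l|$ there.

Suppose $\Delta<\nu$. Near the point, $\tilde u_i-\tilde u_l$ is up to sign a sum of at most $N$ terms $\theta(G_r)$, each at most $\Delta$ at the point. Thus (4.10) gives the second inequality of (4.3) with constant $o(1)$ and parameter $\mu'$. If $\Delta\le\mu'$, (4.9) gives (4.2) with a constant independent of $J$.

Suppose $\Delta\ge\nu$. Then any $O(\mu)$ term is $o(1)\omega(\Delta)$. If $|f_i-f_l|\le\mu$, the whole difference of gradients is $O(\mu)$, by (4.2) and (4.11). Otherwise (4.11) gives $\Delta\ge(1-4\varepsilon)|f_i-f_l|$. By (4.3) and concavity,

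$$|\nabla\tilde u_i-\nabla\tilde u_l|\le\Bigl(\frac K{1-4\varepsilon}+o(1)\Bigr)\omega(\Delta).$$

For small $\mu$ the new system therefore has size at most $K'$.

## 5. BREAKING GRAPHS INTO SMALL PIECES

We work in $M\times\mathbf R^d$, with points $z=(p,y)$. For Theorem 3 take $m=k$ and $d=2$. For Theorem 4 take $m=n-1$ and $d=1$.

A *configuration* is a system together with nonempty compact sets $X_\mu\subset M\times\mathbf R^d$. Each $X_\mu$ must lie in the union of the graphs of the maps in $\mathcal F_\mu^d$, and one of the following conditions must hold.

(P) *Case $d=2$.* There is $\rho>0$, independent of $\mu$, such that each $(p,y)\in X_\mu$ lies on the graph of some $f\in\mathcal F_\mu^2$ whose graph over $B(p,\rho)$ is contained in $X_\mu$.

(H) *Case $d=1$.* Write $p=(x,t)$, with $t$ the last coordinate. There is a continuous map $b:M\times\mathbf R\to\mathbf R^{m-1}$, independent of $\mu$, with $\sup|b|<1$. Put

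$$\beta_z(w)=w_t-\langle b(z),w_x\rangle.$$

Whenever $z=(p,y)\in X_\mu$ and $\beta_z(w)>0$, there is $f\in\mathcal F_\mu$ with $f(p)=y$ whose graph over a short segment $[p,p+\tau w]$, $\tau>0$, lies in $X_\mu$.

In either case $X_\mu$ contains many arcs. Given $z\in X_\mu$ and a unit vector $w$, consider arcs

$$\tau\mapsto(p+\tau w,y(\tau))\in X_\mu \tag{5.1}$$

that start at $z$, with $y(\cdot)$ having Lipschitz constant at most $\max|Df|$ over $f\in\mathcal F_\mu^d$. Since $X_\mu$ is closed, a maximal such arc of finite length contains its endpoint. Hence under (P) it is defined for all $\tau\ge0$, and under (H) it can stop only where $\beta(w)\le0$. There are finitely many graphs, so for almost every $\tau$ one has $y'(\tau)=Df(p+\tau w)w$ for some $f$ whose graph contains the current point.

Call a compact set *$\delta$-thin* if it is the union of two finite families, each consisting of pairwise disjoint compact sets of diameter less than $\delta$. Compact subsets and sufficiently small closed neighborhoods of a $\delta$-thin set are $\delta$-thin. A set that is $\delta$-thin for all $\delta$ has arbitrarily fine closed covers in which no three members meet. Its dimension is therefore at most one [13].

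LEMMA 2. Let a configuration of size at most $K$ be given, and let $\delta>0$. For every sufficiently small $\mu$ there are a configuration $(\mathcal F'_{\mu'},X'_{\mu'})$ of size at most $K+\delta$ and a $\delta$-thin set $Y$ such that:

(a) $X'_{\mu'}\subset Y$ for every $\mu'$;

(b) $Y$ lies within distance $\delta$ of $X_\mu$, and within distance $\mu$ of the graphs of the maps in $\mathcal F_\mu^d$;

(c) when $d=1$, the new map $b'$ satisfies $|b'-b|\le\delta$.

*Proof.* Fix $\varepsilon\le1/10$ with $K/(1-4\varepsilon)<K+\delta$. We shall choose a small radius $R$, independent of $\mu$, and then take $\mu\le R$ small.

*Separating levels.* Both cases use a finite set of *nodes* $A$. Each node has a center $p_A$, a ball $B_A=B(p_A,10R)$ and a map $f_A\in\mathcal F_\mu^d$. Each ball will meet at most $N_0$ of the others, where $N_0\ge1$ is independent of $R$ and $\mu$. Put $\sigma=\varepsilon/(40N_0)$ and require $20LR\le\sigma$. Applying (4.2) along segments gives, for $f,g\in\mathcal F_\mu$,

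$$|f(q)-g(q)|\le\mu/2\ \Rightarrow\ \bigl|(f-g)-(f-g)(q)\bigr|\le\sigma\mu\ \text{ on }B(q,20R). \tag{5.2}$$

We claim that there are constants $c_A\in[0,\varepsilon/2]^d$ such that the *levels* $\ell_A=f_A+\mu c_A$ satisfy

$$|\ell_A^e-\ell_{A'}^e|\ge4\sigma\mu\quad\text{on }B_A\cap B_{A'}\qquad(A\ne A',\ 1\le e\le d). \tag{5.3}$$

Choose the constants one at a time. An earlier node $A'$ matters only if $|f^e_A-f^e_{A'}|\le\mu/2$ at some $q\in B_A\cap B_{A'}$. For each such node, exclude the values of $c_A^e$ for which $|\ell_A^e(q)-\ell^e_{A'}(q)|\le5\sigma\mu$. The excluded intervals have total length at most $10\sigma N_0=\varepsilon/4$, so a value remains. Now (5.2) gives (5.3).

*Case $d=2$.* Require $4R\le\rho$, and fix a maximal $R$-separated subset of $M$. The nodes are the pairs $A=(p_A,f_A)$ such that $p_A$ is in this subset and the graph of $f_A$ over $B(p_A,3R)$ lies in $X_\mu$. The number $N_0$ depends only on $m$ and $L$. By (P), every $(p,y)\in X_\mu$ satisfies $y=f_A(p)$ and $|p-p_A|\le R$ for some node $A$.

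Call an ordered pair $(A,A')$ *linked* if there is $p$ with

$$|p-p_A|\le3R,\qquad|p-p_{A'}|\le R,\qquad f_A(p)=f_{A'}(p).$$

In particular $(A,A)$ is linked. Take smooth cutoffs $\chi_1,\chi_2$ with values in $[0,1]$, supported in $B(p_{A'},2R)$, such that $\chi_1=1$ on $B(p_{A'},R)$ and $\chi_2=1$ on the support of $\chi_1$. Use translates of the same two cutoffs for all nodes. For each linked pair define $s_{AA'}:M\to\mathbf R^2$ by

$$s^e_{AA'}=\ell^e_{A'}+\chi_e\,(\ell^e_A-\ell^e_{A'}),\qquad e=1,2. \tag{5.4}$$

This map passes from $\ell_{A'}$ to $\ell_A$ *one coordinate at a time*. At each point,

$$s^1_{AA'}=\ell^1_{A'}\quad\text{or}\quad s^2_{AA'}=\ell^2_A. \tag{5.5}$$

By (5.2) and (4.2), the functions (5.4) satisfy (4.4), with $f_i=f^e_{A'}$ and with $N,L_1$ independent of $\mu$. Apply Lemma 1 to all of them together. Let $X'_{\mu'}$ be the union, over linked pairs, of the graphs of $\tilde s_{AA'}$ over $B(p_{A'},3R)$.

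We verify (P) with $\rho'=R$. Consider the point of one of these graphs over $p$. If $|p-p_{A'}|\le2R$, the same graph serves. Otherwise $s_{AA'}(p)=\ell_{A'}(p)$. Since $(p,f_{A'}(p))\in X_\mu$, there is a node $A''$ with $f_{A''}(p)=f_{A'}(p)$ and $|p-p_{A''}|\le R$. The pair $(A',A'')$ is linked, and

$$s_{A'A''}(p)=\ell_{A'}(p)=s_{AA'}(p).$$

By (4.5) the graph of $\tilde s_{A'A''}$ passes through our point. Its domain contains $B(p,R)$, as required.

For $e=1,2$ put

$$E_A^e=\{(p,y):|p-p_A|\le7R,\ |y-f_A(p)|\le\mu,\ |y^e-\ell^e_A(p)|\le\sigma\mu\}.$$

For each fixed $e$ these sets are pairwise disjoint, by (5.3). Their union $Y$ contains $X'_{\mu'}$, by (5.5), (5.2) and (4.5). Each $E_A^e$ lies within a constant multiple of $R$ of the point $(p_A,f_A(p_A))\in X_\mu$, the constant depending only on $L$. For small $R$, therefore, $Y$ is $\delta$-thin and satisfies (b).

*Case $d=1$.* Here the second family of disjoint sets will be separated in the coordinate $t$. Fix $\eta\in(0,1/10]$ with $20\eta\le\delta$ and $\sup|b|+20\eta<1$. For each $f\in\mathcal F_\mu$ choose a maximal $\eta R$-separated subset of $\{p:(p,f(p))\in X_\mu\}$. The resulting pairs are the nodes. The number $N_0$ depends only on $m,L,\eta$.

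Put $z_A=(p_A,f_A(p_A))$. On $B_A$ define

$$\phi_A(p)=\beta_{z_A}(p-p_A),\qquad P_A(p)=\phi_A(p)-9\eta|x-x_A|^2/R.$$

Let $\sigma'=\eta/(20N_0)$. We choose $\lambda_A\in[4\eta R,5\eta R]$ so that the sets

$$S_A=\{(p,y):p\in B_A,\ |\phi_A(p)-\lambda_A|\le\sigma'R,\ |y-f_A(p)|\le\mu\}$$

are pairwise disjoint. Two of them can meet only if $|f_A-f_{A'}|\le2\mu$ at some $q\in B_A\cap B_{A'}$. Then $|z_A-z_{A'}|=O(R)$. By the uniform continuity of $b$ on $M\times[-L,L]$, the difference $\phi_A-\phi_{A'}$ varies by at most $\sigma'R$ on $B_A\cap B_{A'}$ when $R$ is small.

As before, choose the $\lambda_A$ successively. For each such earlier $A'$, exclude the values for which $\phi_A(q)-\lambda_A$ is within $4\sigma'R$ of $\phi_{A'}(q)-\lambda_{A'}$. The total length excluded is at most $8\sigma'RN_0<\eta R$. Any remaining value gives disjointness.

Define

$$\Omega_A=\{p\in B_A:P_A(p)\ge-4\eta R,\ \phi_A(p)\le\lambda_A\}.$$

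On $\Omega_A$ one has $|x-x_A|\le R$ and $|\phi_A|\le5\eta R$, so $\Omega_A\subset B(p_A,2R)$. Since $|\nabla\phi_A|\le\sqrt2$, the ball $B(p_A,2\eta R)$ lies in $\operatorname{int}\Omega_A$. Call the part of $\Omega_A$ where $\phi_A=\lambda_A$ its *front*.

Put $r=\sigma'R/2$, and let $q$ range over a maximal $r/2$-separated subset of the front. The unit vector $w$ from $p_A$ toward $q$ satisfies $\beta_{z_A}(w)\ge2\eta$. For small $R$ there is consequently an arc (5.1) from $z_A$ to a point $(q,y)\in X_\mu$. By (4.2), applied along the arc, $|y-f_A(q)|\le2LR\mu$.

Choose a node $A'$ with $f_{A'}(q)=y$ and $|q-p_{A'}|\le\eta R$. Then

$$B(q,r)\subset\operatorname{int}\Omega_{A'},\qquad|f_A-f_{A'}|\le\sigma\mu\ \text{ on }B(q,r). \tag{5.6}$$

Define

$$s_{Aq}=\ell_{A'}+\chi(\ell_A-\ell_{A'}),$$

where $\chi$ is a translate of a fixed cutoff with values in $[0,1]$, equal to $1$ on $B(q,r/2)$ and supported in $\operatorname{int}B(q,r)$.

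The functions $\ell_A$ and $s_{Aq}$ satisfy (4.4), with $N,L_1$ independent of $\mu$. Apply Lemma 1 to all of them. Let $X'_{\mu'}$ be the union of the graphs of $\tilde\ell_A$ over $\Omega_A$, called *plates*, and of $\tilde s_{Aq}$ over $B(q,r)$, called *ramps*.

The plates lie in the sets

$$E_A=\{(p,y):p\in\Omega_A,\ |y-\ell_A(p)|\le\sigma\mu\},$$

which are pairwise disjoint by (5.3). Each ramp $\tilde s_{Aq}$ lies in $S_A$. For small $R$, the union $Y$ of the $E_A$ and the $S_A$ is $\delta$-thin and satisfies (a) and (b).

On $E_A$ define

$$b'(z)=b(z_A)+18\eta(x-x_A)/R.$$

Then $\beta'_z(w)=\langle\nabla P_A(p),w\rangle$ on $E_A$, and $|b'-b|\le20\eta$ there for small $R$. By Tietze's theorem, extend $b'$ continuously with the same bound. It does not depend on $\mu'$, and (c) holds.

To verify (H), let $z=(p,y)\in X'_{\mu'}$ and $\beta'_z(w)>0$. There is nothing to prove if $z$ lies on a plate or ramp with $p$ interior to its domain. By (4.5) and (5.6), this covers all points on the rim of a ramp. By (4.5) and the choice of the points $q$, it also covers all points on the front of a plate. In the remaining case $z$ lies on a plate $A$ with $\phi_A(p)<\lambda_A$. Since $P_A$ increases in the direction $w$, one has $p+\tau w\in\Omega_A$ for small $\tau\ge0$. This proves (H) and the lemma.

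## 6. PASSAGE TO THE LIMIT

*Proof of Theorems 3 and 4.* Fix $\gamma\in(0,1]$. Start with the configuration $\mathcal F_\mu=\{0\}$, $X_\mu=M\times\{0\}$, and $b=0$ when $d=1$. It has size $0$. Apply Lemma 2 repeatedly, with tolerances $\delta_j$ of total sum at most $\gamma$.

Let $L_j$ be the constant of the $j$th configuration. At step $j$ choose its parameter $\mu_j\le1$ so small that, in addition to the requirements of the lemma,

$$L_j^d\,\mu_j^{1/j}\le1/j. \tag{6.1}$$

Write $\mathcal F_j$ and $X_j$ for the family and set with this parameter, and $Y_j$ for the thin set produced. Choose $r_j\in(0,\mu_j]$ so that the closed $r_j$-neighborhood of $Y_j$ is still $\delta_j$-thin. Require all later tolerances to have sum at most $r_j$. By (a) and (b), every $X_i$ with $i>j$ lies in that neighborhood. When $d=1$, the maps $b_j$ converge uniformly to a continuous map $b$.

*The limit set and its slopes.* The sets

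$$\Gamma_j=\{(p,y,Df(p)):(p,y)\in X_j,\ f\in\mathcal F_j^d,\ f(p)=y\}$$

are compact and uniformly bounded. All the configurations have size at most $\gamma$. Hence (4.3) gives, for any two elements $(z,\Lambda),(z',\Lambda')$ of $\Gamma_j$,

$$|\Lambda-\Lambda'|\le5\gamma\,\omega(|z-z'|+\mu_j).$$

Along a subsequence $\Gamma_j$ converges in the Hausdorff metric. By the last inequality, the limit is the graph of an $\omega$-continuous matrix function $a$ on a nonempty compact set $C$. Here $C$ is the limit of the $X_j$, and $|a|\le2\gamma$. The set $C$ is $\delta_j$-thin for every $j$, so $\dim C\le1$.

*Tangent vectors.* Let $z\in C$, and let $w$ be a unit vector, with $\beta_z(w)>0$ if $d=1$. For large $j$, all points of $X_j$ near $z$ are starting points of arcs (5.1) of a common length. By Ascoli's theorem and the convergence of $\Gamma_j$, every $z'\in C$ near $z$ starts an arc in $C$, of that length, satisfying

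$$p'(\tau)=w,\qquad y'(\tau)=a(p(\tau),y(\tau))\,w. \tag{6.2}$$

When $d=2$ the length can be arbitrary. In particular $\dim C=1$. Since $a$ is continuous, these arcs show that $(w,a(z)w)\in T_C(z)$. Tangent cones are closed, and so

$$T_C(z)\supset H(z):=\begin{cases}\{(w,a(z)w):w\in\mathbf R^m\},&d=2,\\[2pt]\{(w,a(z)w):\beta_z(w)\ge0\},&d=1.\end{cases} \tag{6.3}$$

*Hausdorff dimension.* By (b), $C$ lies within $2\mu_j$ of at most $L_j^d$ graphs with uniformly bounded slopes. It can thus be covered by $O(L_j^d\mu_j^{-m})$ balls of radius $O(\mu_j)$. By (6.1) its Hausdorff dimension is at most $m$. By (6.2) its projection on $M$ has interior, so the Hausdorff dimension equals $m$.

Similarly, each fiber $C_p=\{y:(p,y)\in C\}$ is covered by $L_j^d$ balls of radius $O(\mu_j)$. It therefore has one-dimensional Hausdorff measure zero.

*Equality in (6.3).* Suppose $d=1$. A closed convex cone properly containing a half-hyperplane either has interior or is a hyperplane. By [2, Theorem 3] or by Theorem 2, either possibility would give $\dim C\ge n-1\ge2$. Hence equality holds.

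Suppose $d=2$. Fix $z=(p,y)\in C$ and a unit vector $e\in\mathbf R^2$. Since $C_p$ has length zero, there are arbitrarily small discs $D$ centered at $y$ whose boundary circles miss $C_p$. Maximize

$$\langle e,y'\rangle-\lambda|p'-p|^2$$

over $(p',y')\in C\cap(M\times D)$. As $\lambda\to\infty$, maximizers $z'=(p',y')$ satisfy $p'\to p$. By compactness they eventually have $y'\in\operatorname{int}D$. Such a point has a proximal normal of the form $(\xi,e)$.

This normal is orthogonal to the subspace $H(z')\subset T_C(z')$, so $\xi=-a(z')^*e$. Letting $D$ shrink, we obtain $(-a(z)^*e,e)\in N_C(z)$ for every $e$. Taking polars gives $T_C(z)\subset H(z)$.

*Return to $\mathbf R^n$.* The torus $M$ embeds as a two-sided hypersurface in $\mathbf R^{m+1}$. Hence $M\times\mathbf R^d$ is diffeomorphic to an open subset of $\mathbf R^{m+d}$. A smooth diffeomorphism carries tangent cones to tangent cones. On compact sets it also preserves both dimensions and the stated continuity properties. This proves Theorem 4, and Theorem 3 for $n=k+2$. For larger $n$, regard $\mathbf R^{k+2}$ as a subspace of $\mathbf R^n$.

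COROLLARY 3. For every $k\ge2$ and $\gamma>0$ there is a multifunction $F$ from $\mathbf R^k$ to $\mathbf R^2$, with nonempty compact values, that is $\gamma$-Lipschitzian in the Hausdorff metric and whose graph has topological dimension one. It has no continuous selection on any subset of $\mathbf R^k$ of dimension at least two.

*Proof.* Carry out the construction with $d=2$, $\omega(s)=\sqrt s$ and $\min\{\gamma/2,1\}$ in place of $\gamma$. Let $F(p)=C_p$, regarded as a periodic multifunction on $\mathbf R^k$. By (6.2), every segment in $\mathbf R^k$ lifts to the graph, from any point over its initial point, with slope at most $\gamma$. This gives nonempty values and the Lipschitz bound. The graph is locally homeomorphic to $C$. Finally, the graph of a continuous selection is homeomorphic to its domain.

*Remark.* The plane in Corollary 3 cannot be replaced by the line, since $\max F(p)$ would then be a Lipschitzian selection. In Theorem 4, the construction gives no modulus for the $(n-2)$-dimensional edge of $T_C(z)$. Whether the edge can also be made Hölder continuous is not settled here.
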